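\documentclass{article}

\usepackage{hyperref}
\usepackage{amsmath, amsthm, amsfonts}

\newtheorem{definition}{Definition}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\DeclareMathOperator{\tr}{tr}

\begin{document}

\title{Undecidability of Keyless Authentication by Quantum Protocols over Classical Channels with State}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Alice and Eve each have a classical noisy channel to Bob, and nobody shares a key. Both channels are finite and memoryless and have a common idle letter. Alice's channel depends on a random state that she learns just before each transmission, and Eve holds the environment of her own channel. Alice and Bob have a common clock and an insecure quantum channel. We find a necessary and sufficient condition for composable, unconditionally secure authentication in this setup. If it holds, $O(\log(\ell/\epsilon))$ uses of the noisy channel authenticate $\ell$ bits with error $\epsilon$. If it fails, Eve can impersonate Alice perfectly in every protocol. We then prove that the condition is undecidable for channels with rational transition probabilities. When such channels exist in both directions, it is likewise undecidable whether quantum key distribution can start without a pre-shared key. For protocols that exchange only classical messages, feasibility of authentication reduces to linear programming.
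\end{abstract}

\section{Introduction}

An authentication scheme lets Bob tell a message sent by Alice from one forged by their adversary Eve. If Eve has unlimited computing power, this is possible only when Alice has something that Eve lacks. The standard choice is a secret key shared with Bob \cite{wc}. Quantum key distribution \cite{bb84} needs authenticated messages, so it is normally started from a short key that was delivered by other means.

Ostrev \cite{ostrev} showed that noise can take the place of this key. If Alice and Eve reach Bob through binary symmetric channels with parameters $p<q$, then Alice can authenticate her messages with composable, unconditional security, and quantum key distribution can be built on top. He asked for the exact limits of the method, and whether interaction extends them. Underneath these questions lies a basic one: given a complete description of the two channels, does Alice have an advantage or not?

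For classical protocols, much is known. The guiding idea is the simulatability condition of Maurer and Wolf \cite{maurer97,mw}: authentication fails when Eve can reproduce what Bob would see from Alice. Keyless authentication over noisy channels was studied in \cite{jiang,gys}, and exact conditions of this kind were found by Tu and Lai \cite{tulai}, by Kosut and Kliewer \cite{kk}, and, for an adversary who sees past outputs, by Bakshi, Prabhakaran, Dey and Kosut \cite{bpdk}. These three conditions can be checked by a finite computation on the transition probabilities. For an adversary with a noisy non-causal view of the input, the known characterization is multi-letter \cite{bk,bpdk}.

However, parties who intend to run quantum key distribution already have an insecure quantum channel, and they may use it for authentication as well. In this paper we determine what they can achieve with it. The noisy channels remain classical, finite and memoryless. We let Alice's channel depend on a random state that she learns just before she transmits, as in Shannon's model of side information \cite{shannon}. We assume a common clock, and an idle letter whose effect Eve can reproduce. We give Eve the environment of her own channel, as is customary in quantum cryptography.

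We obtain two main results for this setup. The first, Theorem \ref{thm:criterion}, is an exact criterion. Either Eve can impersonate Alice perfectly in every interactive protocol, or a one-way protocol authenticates $\ell$ bits with logarithmically many uses of the noisy channel. The criterion differs from the classical one. We give an example where Alice's channel is, for every classical encoder, a degraded copy of Eve's, and yet qubits sent through Eve's hands let Alice authenticate.

The second, Theorem \ref{thm:main}, shows that no algorithm can evaluate the criterion. From a Turing machine we build a pair of channels in which Alice's and Eve's bits are flipped with probabilities $p$ and $q$. If the machine halts, authentication is possible exactly when $p<q$. If it does not halt, authentication is impossible even for $p=0$ and $q=0.49$. It follows that no computable function of the channels bounds the number of qubits needed to authenticate one bit.

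To our knowledge, no undecidability result for the feasibility of authentication from memoryless noise was known. Ours rests on the theorem $\mathrm{MIP}^*=\mathrm{RE}$ of Ji, Natarajan, Vidick, Wright and Yuen \cite{mip}. Nonlocal games have been embedded in channel capacity problems before \cite{lals,bmz}, and memory is known to make capacity uncomputable \cite{epg}. Yao and Jafar \cite{yj} discovered that entanglement increases the capacity of classical channels with causal state information. Our problem needs a different kind of converse from these. Any advantage of Alice, however small, can be amplified, so a bound on the value of a game has to be turned into an \emph{exact} attack on every protocol, including protocols that later inspect Alice's quantum memory.

Several of our tools are borrowed. The coding scheme combines a short tag, sets with small overlaps and a martingale bound, as do those of \cite{bk,bpdk}. The attack uses the freedom of purifications, as in the impossibility of quantum bit commitment \cite{mayers,lc}. For a single measurement, the relation in our criterion is the polytope compatibility of Bluhm, Nechita and Schmidt \cite{bns}. A duality between compatibility and Bell inequalities appears in \cite{wpf}.

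Section \ref{sec:prelim} collects notation and the results that we cite, and Section \ref{sec:ac} recalls the definition of security. Section \ref{sec:criterion} describes the model and proves the criterion. Section \ref{sec:undecidable} proves undecidability. Section \ref{sec:ext} treats decidable cases, rates, key distribution and quantum links, and Section \ref{sec:conclusion} lists open problems.

\section{Preliminaries}\label{sec:prelim}

All alphabets are finite, all Hilbert spaces are finite dimensional, and $\log$ has base 2. A POVM is a family of positive semidefinite operators that sum to the identity $I$. The maximally entangled vector $\phi_d=d^{-1/2}\sum_i|ii\rangle$ satisfies
\[ \langle\phi_d|A\otimes B|\phi_d\rangle=\tr(AB^T)/d. \]
If two operators on the same space satisfy $K^\dagger K=M^\dagger M$, then $Kv\mapsto Mv$ is a well defined isometry on the range of $K$.

We use the Azuma--Hoeffding inequality in the following form. If each of $L$ random bits equals 1 with probability at most $\theta$ given the earlier ones, then their sum is at least $(\theta+t)L$ with probability at most $e^{-2t^2L}$.

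In a nonlocal game $G$, a referee draws questions $(u,v)$ from a distribution $\mu$. Two players who cannot communicate receive one question each and answer $a$ and $b$. They win if a given predicate $V(u,v,a,b)$ equals 1. The value $\omega^*(G)$ is the supremum of their winning probability when they measure the two halves of a shared state. We take their question sets to be disjoint.

\begin{theorem}[{\cite[Section 12]{mip}}]\label{thm:mip}
There is an algorithm that maps a Turing machine to a game $G$ with rational $\mu$ such that:
\begin{enumerate}
\item If the machine does not halt, then $\omega^*(G)\le1/2$.
\item If it halts, then $G$ is won with probability 1 using a state $\psi\in\mathbb{C}^d\otimes\mathbb{C}^d$ and projective measurements $\{P_u^a\}_a$, $\{P_v^b\}_b$ on $\mathbb{C}^d$. Each of these projections $P$ satisfies $(P\otimes I)\psi=(I\otimes P)\psi$, and $P_u^a$ commutes with $P_v^b$ whenever $\mu(u,v)>0$.
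\end{enumerate}
\end{theorem}

The strategies in the second item are called PCC strategies in \cite{mip}. A game is a \emph{projection game} if the two questions and the first answer leave at most one winning second answer. In the game $G^{\otimes k}$, the players must win $k$ independent copies of $G$ played in parallel.

\begin{theorem}[{\cite[Theorem 1]{dsv}}]\label{thm:rep}
There are constants $c_1,c_2>0$ such that every projection game satisfies
\[ \omega^*(G^{\otimes k})\le\big(1-c_1(1-\omega^*(G))^{c_2}\big)^{k/2}. \]
\end{theorem}

\section{Abstract Cryptography}\label{sec:ac}

We state security in the framework of \cite{mr}; see \cite{pr} for its use with quantum systems. A resource has interfaces for Alice, Bob and Eve, and a converter is a system attached to one interface. A protocol $\pi=(\pi_A,\pi_B)$ consists of converters for Alice and Bob, which share no randomness or entanglement at the start. A filter, written $\sharp_E$ or $\flat_E$, describes Eve's interface when there is no attack. The distance $d(\mathcal{R},\mathcal{S})$ is the supremum of the advantage with which a quantum distinguisher, connected to all three interfaces, tells $\mathcal{R}$ from $\mathcal{S}$.

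\begin{definition}\label{def:construct}
The protocol $\pi$ constructs $\mathcal{S}$ from $\mathcal{R}$ within $\epsilon$ if
\begin{enumerate}
\item $d(\pi_A\pi_B\sharp_E\mathcal{R},\flat_E\mathcal{S})\le\epsilon$, and
\item $d(\pi_A\pi_B\mathcal{R},\sigma_E\mathcal{S})\le\epsilon$ for some converter $\sigma_E$, called the simulator.
\end{enumerate}
\end{definition}

Constructions can be composed in sequence and in parallel, and their errors add \cite{mr,pr}.

\section{When an authenticated channel can be constructed}\label{sec:criterion}

The goal is the authenticated channel $\mathcal{A}^\ell$ for $\ell$-bit messages, in the version that Eve can block:
\begin{enumerate}
\item At the start, Alice may input $m\in\{0,1\}^\ell$. Tell Eve $m$, or that there was no input.
\item At the end, Eve inputs ``deliver'' or ``block''. If she delivers and Alice gave an input, output $m$ to Bob. Otherwise output $\bot$ to Bob.
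\end{enumerate}
Its filter always delivers.

We call the noisy channels \emph{links}, to keep them apart from the insecure channel. Alice's link consists of a distribution $\nu$ on states $s\in\mathbb{S}$ and transition probabilities $W(y|s,x)$, where $x\in\mathbb{X}$ and $y\in\mathbb{Y}$. Eve's link has transition probabilities $Q(y|z)$, where $z\in\mathbb{Z}$. We assume throughout that both input alphabets contain an \emph{idle letter} $0$ with
\[ W(\cdot|s,0)=Q(\cdot|0)\quad\text{for all } s. \]
This distribution is the background noise that Bob receives when nobody transmits. Put
\[ K_y=\sum_z\sqrt{Q(y|z)}\,|z\rangle\langle z|. \]
The real resource $\mathcal{N}^n$ runs for $n$ time slots, and does the following in each:
\begin{enumerate}
\item Alice and Bob exchange finitely many classical or quantum messages, on a schedule fixed by the protocol. Every message is handed to Eve. The recipient gets whatever Eve supplies in its place, or a default value if she supplies nothing.
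\item Draw a fresh state $s$ from $\nu$, output it to Alice, and take a letter $x$ from her. Output $(s,x)$ to Eve.
\item Eve inputs either ``pass'' or a quantum register with basis $\{|z\rangle\}_{z\in\mathbb{Z}}$. On ``pass'', draw $y$ from $W(\cdot|s,x)$. On a register, obtain $y$ by the measurement with Kraus operators $K_y$, and return the register to Eve. Output $y$ to Bob and Eve.
\end{enumerate}
Its filter forwards all messages unchanged and always passes.

Two features deserve comment. First, no messages are exchanged during line 2: the state is revealed at the moment when Alice has to transmit. Second, line 3 applies the usual isometric dilation $|z\rangle\mapsto\sum_y\sqrt{Q(y|z)}\,|y\rangle_B|y,z\rangle_E$ of the classical channel $Q$. Eve can derive from it whatever any other realization of this channel would leak to her. Security in this model therefore relies on the noise in her link, and on no assumption about its leakage.

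The criterion compares the measurements that Alice and Eve can perform \emph{through} their links.

\begin{definition}\label{def:mimic}
A strategy in dimension $d$ consists of a POVM $\{A_s^x\}_x$ on $\mathbb{C}^d$ for every state $s$. It induces the POVM
\[ N_y=\sum_{s,x}\nu(s)W(y|s,x)A_s^x. \]
We say that $Q$ mimics $W$ in dimension $d$ if, for every such strategy, there is a POVM $\{E_z\}_z$ on $\mathbb{C}^d$ with
\begin{equation}\label{eq:mimic}
\sum_zQ(y|z)E_z=N_y\quad\text{for all } y.
\end{equation}
If this holds for every $d$, we say that $Q$ completely mimics $W$.
\end{definition}

Mimicry passes to smaller dimensions: extend a strategy by the idle letter on the additional dimensions, and compress the resulting $E_z$. In dimension 1 it says that, for every function $f:\mathbb{S}\to\mathbb{X}$, the distribution $\sum_s\nu(s)W(\cdot|s,f(s))$ is a mixture of the distributions $Q(\cdot|z)$. This is a finite list of linear programs.

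\begin{theorem}\label{thm:criterion}
Fix a pair of links and an integer $d\ge1$.
\begin{enumerate}
\item Suppose that $Q$ mimics $W$ in dimension $d$. Consider a protocol in which the product of the dimensions of all quantum messages is at most $d$. Whatever the number $n$ of slots and the amount of classical communication, it does not construct $\mathcal{A}^1$ from $\mathcal{N}^n$ within any $\epsilon<1/2$.
\item Suppose that $Q$ does not mimic $W$ in dimension $d$. Then there is a constant $C$ such that, for all $\ell\ge1$ and $0<\epsilon<1/2$, some protocol constructs $\mathcal{A}^\ell$ from $\mathcal{N}^n$ within $\epsilon$, with $n\le C\log(\ell/\epsilon)$. It sends messages only from Alice to Bob, with at most one quantum message, of dimension $d$, per slot.
\end{enumerate}
\end{theorem}

We say that the links \emph{admit authentication} if $\mathcal{A}^\ell$ can be constructed from some $\mathcal{N}^n$ within $\epsilon$ for all $\ell$ and all $\epsilon>0$. By the theorem, this happens exactly when $Q$ does not completely mimic $W$. Classical messages suffice exactly when $Q$ does not mimic $W$ in dimension 1.

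We derive the theorem from two propositions. The first one, proved in Section \ref{sub:attack}, gives the attack.

\begin{proposition}\label{prop:attack}
Under the hypotheses of part 1, Eve can interact with Bob, without using Alice, so that she and Bob end in exactly the joint state that Alice and Bob reach in an undisturbed execution on an input of Eve's choice.
\end{proposition}

The second one, proved in Section \ref{sub:protocol}, adds authentication to any method of transmission.

\begin{proposition}\label{prop:compiler}
Under the hypothesis of part 2, there is a constant $C'$ with the following property. Let $0<\epsilon<1/2$, and let a protocol deliver every $\ell$-bit message with error probability at most $\epsilon'$ when there is no attack. Then appending at most $C'\log(\ell/\epsilon)$ slots to it gives a construction of $\mathcal{A}^\ell$ within $\epsilon+\epsilon'$. The appended slots use one quantum message of dimension $d$ each. All their messages travel in the same direction, which may be chosen freely.
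\end{proposition}

To obtain part 2, let Alice send $m$ over the insecure channel in the first slot, and apply Proposition \ref{prop:compiler} with $\epsilon'=0$. To obtain part 1, suppose that a protocol constructs $\mathcal{A}^1$ within $\epsilon$. A distinguisher gives Alice the input 0 and runs the attack with the input 1. In the real system Bob outputs 1 with probability at least $1-\epsilon$, and in the ideal system he never does. Hence $1-\epsilon\le\epsilon$.

\subsection{Mimicry gives perfect impersonation}\label{sub:attack}

Equation \eqref{eq:mimic} concerns the statistics of a single slot. We must show that Eve can also reproduce the state in which Alice's memory is left, since Bob may test it later.

\begin{proof}[Proof of Proposition \ref{prop:attack}]
We first describe the undisturbed execution in purified form. Replace each local operation by an isometry, and leave discarded systems with the party that discarded them. A classical message is produced by measuring a register. Let the transcript $\tau$ list the classical messages and the link outputs $y$ so far.

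Consider line 2 of a slot. On state $s$, Alice applies a measurement with Kraus operators $\Gamma_{s,x}$ to her memory and inputs the outcome $x$. The operators $A_s^x=\Gamma_{s,x}^\dagger\Gamma_{s,x}$ form a strategy. Given the output $y$, lines 2 and 3 act on Alice's side by
\[ M_y=\sum_{s,x}\sqrt{\nu(s)W(y|s,x)}\;\Gamma_{s,x}\otimes|s,x\rangle, \]
where the last register is never touched again. Note that $M_y^\dagger M_y=N_y$.

Thus, given $\tau$, the two sides are in a pure state $\psi_\tau$. Local operators do not increase its Schmidt rank. Moving a register across multiplies the rank by at most the dimension of the register. The rank is therefore always at most $d$.

Eve now plays the purified Alice towards Bob, and discards everything sent by the real Alice. She can carry out line 1 exactly as prescribed, so only the link needs attention. Assume inductively that the joint state before line 2 is $\psi_\tau$. Eve knows $\tau$ and the protocol, so she knows the support $R$ of her side of $\psi_\tau$, and $\dim R\le d$. The compressions of the $A_s^x$ to $R$ form a strategy. By mimicry there is a POVM $\{E_z\}$ on $R$ with
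\[ \sum_zQ(y|z)E_z=(M_y|_R)^\dagger(M_y|_R). \]
Eve applies the isometry $U=\sum_z\sqrt{E_z}\otimes|z\rangle$ and inputs the new register in line 3. On outcome $y$, her side has been acted on by $(I\otimes K_y)U$, and
\[ U^\dagger(I\otimes K_y^\dagger K_y)U=\sum_zQ(y|z)E_z=(M_y|_R)^\dagger(M_y|_R). \]
Hence some isometry takes $(I\otimes K_y)Uv$ to $M_yv$ for all $v\in R$. Eve has learned $y$ and holds the returned register, so she can apply it. The unnormalized joint state becomes $(M_y\otimes I)\psi_\tau$. Both the probability of $y$ and the state given $y$ are those of the undisturbed execution, which completes the induction.
\end{proof}

\subsection{Failure of mimicry gives a protocol}\label{sub:protocol}

We begin with a test for one slot, which Alice passes more often than Eve.

\begin{lemma}\label{lem:test}
If $Q$ does not mimic $W$ in dimension $d$, then there are a strategy, a unit vector $\psi\in\mathbb{C}^d\otimes\mathbb{C}^d$, operators $0\le F_y\le I$ and a number $\Delta>0$ such that
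\begin{equation}\label{eq:test}
\sum_y\langle\psi|N_y\otimes F_y|\psi\rangle=\frac12+\Delta,
\qquad
\sum_yQ(y|z)F_y\le\frac I2\quad\text{for all } z.
\end{equation}
\end{lemma}

\begin{proof}
Take a strategy for which \eqref{eq:mimic} has no solution. The tuples $(\sum_zQ(y|z)E_z)_y$ with all $E_z\ge0$ form a convex cone. The entries of such a tuple sum to $\sum_zE_z$. This shows that the cone is closed, since the $E_z$ stay bounded along a convergent sequence of tuples. It also shows that $(N_y)_y$ is outside the cone, since otherwise the $E_z$ would form a POVM.

By separation there are Hermitian $G_y$, of norm at most 1, with $\sum_y\tr(G_yN_y)>0$ and $\sum_yQ(y|z)G_y\le0$ for all $z$. Take $\psi=\phi_d$ and $F_y=(I+G_y^T)/2$.
\end{proof}

Next, as in \cite{ostrev}, we reduce composable security to two probabilities. Let $p_{de}$ be the largest probability that Bob fails to output Alice's input when there is no attack. Let $p_{fa}$ be the supremum, over inputs and attacks, of the probability that he outputs a message which she did not input. This includes the case where she gave no input.

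\begin{lemma}\label{lem:sim}
A protocol in which Bob gives his output at the end constructs $\mathcal{A}^\ell$ within $\max(p_{de},p_{fa})$.
\end{lemma}

\begin{proof}
With the filters attached, the systems differ with probability at most $p_{de}$ if Alice has an input, and at most $p_{fa}$ if she has none. For the second condition of Definition \ref{def:construct}, the simulator learns Alice's input from $\mathcal{A}^\ell$ and runs the whole real system internally, exposing Eve's interface. It delivers exactly when the internal Bob outputs Alice's input. This system is the real one, except that a falsely accepted final output is replaced by $\bot$. So the distance is at most $p_{fa}$.
\end{proof}

\begin{proof}[Proof of Proposition \ref{prop:compiler}]
Take the test from Lemma \ref{lem:test}, and set
\[ k=\Big\lceil\log\frac{2\ell}{\epsilon}\Big\rceil,\quad \gamma=\frac\Delta4,\quad w=\Big\lceil\frac{2e}{\gamma}\Big\rceil,\quad L=\Big\lceil\max\Big(\frac{2k}{\gamma},\frac{8}{\Delta^2}\ln\frac2\epsilon\Big)\Big\rceil. \]
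We need $2^{2k}$ codewords in $\{1,\dots,w\}^L$, any two of which agree in fewer than $\gamma L$ places. With $a=\lceil\gamma L\rceil$, the fraction of words that agree with a given word in at least $a$ places is at most
\[ \binom Law^{-a}\le\Big(\frac{e}{\gamma w}\Big)^a\le2^{-2k}. \]
So the codewords can be chosen greedily.

Let $m$ be Alice's input and $m'$ the message that Bob obtains from the given protocol. If Bob obtains none, he outputs $\bot$ at the end. If Alice has no input, she transmits only idle letters. The appended part has $L$ frames of $w$ slots each, and $wL=O(\Delta^{-3}\log(\ell/\epsilon))$. One party, fixed in advance, is the dealer.
\begin{enumerate}
\item At the start of the first appended slot, the dealer draws $r$ uniformly from the field with $2^k$ elements and sends it to the other party.
\item Let $h_r(m)=\sum_{i=1}^\ell m_ir^{i-1}$. Using their own values of $r$, Alice forms the tag $(r,h_r(m))$ and Bob forms the tag $(r,h_r(m'))$. Let $u$ and $u'$ be the codewords of these tags.
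\item In every slot, the dealer prepares $\psi$ and sends the other party's half.
\item In slot $u_i$ of frame $i$, Alice measures her half with $\{A_s^x\}_x$ and transmits the outcome. In the other slots she transmits the idle letter.
\item In slot $u'_i$ of frame $i$, Bob receives $y$ and measures his half with $\{F_y,I-F_y\}$. The frame scores 1 on the first outcome and 0 on the second.
\item Bob outputs $m'$ if the total score is at least $(1+\Delta)L/2$, and $\bot$ otherwise.
\end{enumerate}

Suppose that there is no attack and $m'=m$. Then $u=u'$, and the scores are independent with mean $1/2+\Delta$. Bob rejects with probability at most $e^{-\Delta^2L/2}\le\epsilon$. Thus $p_{de}\le\epsilon'+\epsilon$.

Now consider any attack, and suppose that $m'\ne m$. Both messages are fixed before $r$ is drawn. The tags can be equal only if both parties use the dealer's $r$ and $h_r(m)=h_r(m')$. This has probability at most $\ell2^{-k}\le\epsilon/2$.

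Condition on two different tags. Then in all but fewer than $\gamma L$ frames, Alice is idle in the slot that Bob examines. If she has no input, this is true in all frames. Take such a frame, and condition on the earlier scores and on whether Eve passes in that slot. If she passes, $y$ is drawn from $Q(\cdot|0)$ independently of Bob's register, and by \eqref{eq:test} the frame scores with probability at most $1/2$. If she inputs a register, let $\rho$ be its joint state with Bob's register. The frame scores with probability
\[ \sum_y\tr\big[\rho\,(K_y^\dagger K_y\otimes F_y)\big]=\tr\Big[\rho\sum_z|z\rangle\langle z|\otimes\sum_yQ(y|z)F_y\Big]\le\frac12. \]

Replace the scores of the remaining frames by 0. For Bob to accept, the modified total must be at least $(1/2+\Delta/4)L$. By the Azuma--Hoeffding inequality, this has probability at most $e^{-\Delta^2L/8}\le\epsilon/2$. Hence $p_{fa}\le\epsilon$, and Lemma \ref{lem:sim} finishes the proof.
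\end{proof}

\section{The advantage needed for authentication is undecidable}\label{sec:undecidable}

We now specialize to links made of binary symmetric channels. Let $\mathbb{J}$ be a set of $T$ frequency bands. In each slot Bob's receiver listens on a uniformly random band $j$ and outputs $y=(j,b)$, where $b=\pm1$. Eve either stays idle or chooses one band $j'$ and a bit $b'$. If $j'=j$, Bob receives her bit, flipped with probability $q$. In all other cases he receives a uniformly random bit. Thus
\begin{equation}\label{eq:Q}
Q_q(j,b\,|\,j',b')=\frac{1+(1-2q)\,bb'\,\mathbf{1}[j=j']}{2T},\qquad Q_q(j,b\,|\,0)=\frac1{2T}.
\end{equation}
Alice's link is described by a \emph{table}. This is a state distribution $\nu$ together with numbers $c(j,s,x)\in[-1,1]$ such that $c(j,s,0)=0$. We put
\begin{equation}\label{eq:W}
W_p(j,b\,|\,s,x)=\frac{1+(1-2p)\,b\,c(j,s,x)}{2T}.
\end{equation}

We call the table \emph{narrowband} if $\sum_j|c(j,s,x)|\le1$ for all $s,x$. In that case Alice's link is a state-dependent scrambler followed by $Q_p$, that is, by Eve's link with $p$ in place of $q$. The scrambler sends the sign of $c(j,s,x)$ on band $j$ with probability $|c(j,s,x)|$, and is idle with the remaining probability.

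\begin{theorem}\label{thm:main}
For every $\delta>0$ there is an algorithm that maps a Turing machine to a rational narrowband table such that, for all $p,q\in[0,1/2)$:
\begin{enumerate}
\item If the machine halts, then the links $W_p,Q_q$ admit authentication if and only if $p<q$.
\item If the machine does not halt and $1-2q\ge\delta$, then no protocol constructs $\mathcal{A}^1$ from any $\mathcal{N}^n$ within any $\epsilon<1/2$.
\end{enumerate}
\end{theorem}

The proof goes through a Bell expression attached to the table. For a strategy in dimension $d$, let
\[ H_j=\sum_{s,x}\nu(s)c(j,s,x)A_s^x, \]
and define
\[ \beta_d=\max\sum_j\langle\psi|H_j\otimes O_j|\psi\rangle. \]
The maximum is over strategies, unit vectors $\psi\in\mathbb{C}^d\otimes\mathbb{C}^d$ and Hermitian $O_j$ of norm at most 1. For a narrowband table we have $\beta_d\le1$, because $\sum_jc(j,s,x)O_j\le I$ for all $s,x$.

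In Section \ref{sub:threshold} we show that $\beta_d$ determines the noise level at which mimicry fails.

\begin{proposition}\label{prop:threshold}
For any table and any $p,q\in[0,1/2)$, the link $Q_q$ mimics $W_p$ in dimension $d$ if and only if $(1-2p)\beta_d\le1-2q$.
\end{proposition}

In Section \ref{sub:reduction} we encode a computation in $\beta_d$.

\begin{proposition}\label{prop:reduction}
For every $\delta>0$ there is an algorithm that maps a Turing machine to a rational narrowband table. If the machine halts, then $\beta_d=1$ for some $d$. Otherwise $\beta_d\le\delta$ for all $d$.
\end{proposition}

Theorem \ref{thm:main} follows by combining these propositions with Theorem \ref{thm:criterion}. Before proving them, we record a consequence and an example.

\begin{corollary}\label{cor:re}
Deciding whether a pair of links with rational probabilities admits authentication is complete for the recursively enumerable sets, and so is undecidable. This remains true for narrowband tables with any fixed rational $0\le p<q<1/2$. Moreover, among rational links that admit authentication, no computable function of the links bounds the number of qubits that must be sent to construct $\mathcal{A}^1$ within $1/3$.
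\end{corollary}

\begin{proof}
Hardness is Theorem \ref{thm:main} with $\delta=1-2q$. For each fixed $d$, mimicry is a first-order statement about real numbers, and is decidable by Tarski's theorem \cite{tarski}. Searching over $d$ therefore recognizes the links that admit authentication. If a computable number $g$ of qubits always sufficed, then by Theorem \ref{thm:criterion} we could decide the problem by checking $d=2^g$.
\end{proof}

For the example, let $\mathbb{S}=\mathbb{J}=\{0,1\}$ with $\nu$ uniform, let $\mathbb{X}=\{0,1,-1\}$, and let $c(j,s,x)=(-1)^{js}x$. This table is not narrowband. Still, the four functions $\mathbb{S}\to\{\pm1\}$ give exactly the four output distributions $Q_p(\cdot|j',b')$, and all other classical choices give mixtures of them. For a classical encoder, Alice's link is thus Eve's link with flip probability $p$. The Bell expression is half of the CHSH expression, so $\beta_1=1$ and $\beta_d=\sqrt2$ for $d\ge2$ \cite{tsirelson}. Classical messages therefore give authentication exactly when $p<q$, while quantum messages give it exactly when
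\[ \sqrt2\,(1-2p)>1-2q. \]
With one qubit per slot, Alice can authenticate at $p=0.14$ against an adversary with $q=0$.

\subsection{The critical noise level is a Bell value}\label{sub:threshold}

\begin{proof}[Proof of Proposition \ref{prop:threshold}]
Write $\lambda=1-2p$ and $\kappa=1-2q$. By \eqref{eq:Q} and \eqref{eq:W}, equation \eqref{eq:mimic} is equivalent to
\begin{equation}\label{eq:diff}
\kappa\,(E_{j,+}-E_{j,-})=\lambda H_j\quad\text{for all } j.
\end{equation}
If a POVM satisfies \eqref{eq:diff}, then
\[ \lambda\sum_jH_j\otimes O_j\le\kappa\sum_j(E_{j,+}+E_{j,-})\otimes I\le\kappa I. \]
So mimicry implies $\lambda\beta_d\le\kappa$.

Conversely, suppose that $\lambda\beta_d\le\kappa$, and fix a strategy. Let $\mathcal{C}$ be the closed convex set of tuples $(R_j)_j$ with $R_j\ge H_j$ and $R_j\ge-H_j$. These inequalities imply $R_j\ge0$. For an invertible density matrix $\rho$, the operators
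\[ R_j=\rho^{-1/2}\,\big|\rho^{1/2}H_j\rho^{1/2}\big|\,\rho^{-1/2} \]
form such a tuple. Take $\psi=\sqrt d\,(\rho^{1/2}\otimes I)\phi_d$, and let $O_j^T$ be the sign of $\rho^{1/2}H_j\rho^{1/2}$. Then
\[ \sum_j\tr(\rho R_j)=\sum_j\big\|\rho^{1/2}H_j\rho^{1/2}\big\|_1=\sum_j\langle\psi|H_j\otimes O_j|\psi\rangle\le\beta_d. \]
For a singular $\rho$, apply this to $(1-\eta)\rho+\eta I/d$. Since $R_j\ge0$, we get a tuple with $\sum_j\tr(\rho R_j)\le\beta_d/(1-\eta)$, for any $0<\eta<1$.

The density matrices form a compact convex set, so the minimax theorem gives
\[ \inf_{R\in\mathcal{C}}\Big\|\sum_jR_j\Big\|=\sup_\rho\inf_{R\in\mathcal{C}}\sum_j\tr(\rho R_j)\le\beta_d. \]
The infimum on the left is attained, because a bound on the sum bounds each $R_j$. For a minimizing tuple, put
\[ E_{j,\pm}=\frac{\lambda}{2\kappa}(R_j\pm H_j),\qquad E_0=I-\frac\lambda\kappa\sum_jR_j. \]
These operators form a POVM and satisfy \eqref{eq:diff}.
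\end{proof}

For these links the test \eqref{eq:test} can be written down. Take a strategy, $\psi$ and $O_j$ that attain $\beta_d$, and put
\[ F_{j,b}=\frac I2+\frac14\Big(bO_j-\frac\kappa TI\Big). \]
Substitution gives \eqref{eq:test} with $\Delta=(\lambda\beta_d-\kappa)/4T$. In the halting case of Theorem \ref{thm:main} this is $(q-p)/2T$, so $O(T^3(q-p)^{-3}\log(\ell/\epsilon))$ slots suffice. The number of slots thus has an explicit bound, although the size of the quantum messages has none.

\subsection{From a Turing machine to a pair of links}\label{sub:reduction}

Bob's side of the Bell expression has binary outcomes, and we need an arbitrarily large ratio between the halting and non-halting values. Hardness with a constant gap is known even for games with binary answers on both sides \cite{cct}. We obtain the large ratio from three familiar steps: oracularization, parallel repetition, and a Fourier argument in the style of Goldreich and Levin \cite{gl}. Soundness of the first step is standard (compare \cite[Claim 5]{dsv}), and we include its short proof.

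\begin{lemma}\label{lem:projection}
For every $\delta>0$ there is an algorithm that maps a Turing machine to a projection game with rational question distribution. If the machine halts, the game can be won with probability 1. Otherwise its value is at most $\delta^2$.
\end{lemma}

\begin{proof}
Let $G$ be the game of Theorem \ref{thm:mip}. In a new game $G'$, the first player receives $(u,v)$ drawn from $\mu$ and answers $(a,b)$. The second player receives $u$ or $v$, each with probability $1/2$. They win if $V(u,v,a,b)=1$ and the second player answers $a$ in the first case, or $b$ in the second. This is a projection game.

Suppose that the machine halts. The first player measures the projections $P_u^aP_v^b$, and the second measures $\{P_u^a\}$ or $\{P_v^b\}$. Since $(P_u^aP_v^b\otimes I)\psi=(P_u^a\otimes P_v^b)\psi$, the pair $(a,b)$ always satisfies $V$. Moving the second player's projection to the first tensor factor shows that the two players always agree.

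Suppose that the machine does not halt, and take a way of playing $G'$ that loses with probability $\eta$. By Naimark's theorem we may assume that it uses a pure state $\psi$ and projective measurements. Write these as $A_{uv}^{ab}$ for the first player and $B_u^a$, $B_v^b$ for the second, omitting tensor factors of $I$. Let $A_{uv}^{a\bullet}=\sum_bA_{uv}^{ab}$ and $A_{uv}^{\bullet b}=\sum_aA_{uv}^{ab}$. Each kind of disagreement has conditional probability at most $2\eta$, so
\[ \mathbb{E}\sum_a\big\|(A_{uv}^{a\bullet}-B_u^a)\psi\big\|^2\le4\eta,\qquad
\mathbb{E}\sum_b\big\|(A_{uv}^{\bullet b}-B_v^b)\psi\big\|^2\le4\eta. \]

Now play $G$ as follows. On question $u$, the first player draws $v'$ from $\mu(\cdot|u)$ and measures $\{A_{uv'}^{a\bullet}\}$. On question $v$, the second measures $\{B_v^b\}$. For vectors $\xi$ indexed by $u,v,v',a,b$, define a seminorm by
\[ [\xi]^2=\mathbb{E}\sum_{a,b:\,V(u,v,a,b)=0}\|\xi\|^2. \]
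The players lose with probability $[A_{uv'}^{a\bullet}B_v^b\psi]^2$, and
\begin{align*}
[A_{uv'}^{a\bullet}B_v^b\psi]
&\le[B_v^b(A_{uv'}^{a\bullet}-A_{uv}^{a\bullet})\psi]+[A_{uv}^{a\bullet}(B_v^b-A_{uv}^{\bullet b})\psi]+[A_{uv}^{ab}\psi]\\
&\le4\sqrt\eta+2\sqrt\eta+\sqrt\eta.
\end{align*}
In the first term we summed over all $b$ and compared both operators with $B_u^a$. In the second we summed over all $a$. Since $\omega^*(G)\le1/2$, we get $49\eta\ge1/2$, and so $\omega^*(G')\le97/98$.

By Theorem \ref{thm:rep}, the projection game $G'^{\otimes k}$ has the required properties for some $k$ that depends only on $\delta$.
\end{proof}

\begin{proof}[Proof of Proposition \ref{prop:reduction}]
Take the game of Lemma \ref{lem:projection}. Denote its question distribution by $\mu(s,t)$, the first player's answers by $x$, and the second player's answer set by $\mathbb{B}$. Let $f(s,t,x)\in\mathbb{B}$ be the winning second answer, or $\bot$ if there is none. Give the first player an extra answer $0$ with $f(s,t,0)=\bot$. This does not change the value.

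The states of the table are the first player's questions of positive probability, with their marginal distribution $\nu$. The letters are that player's answers. The bands are the pairs $(t,h)$, where $h:\mathbb{B}\to\{\pm1\}$ is any function. With the convention $h(\bot)=0$, define
\[ c\big((t,h),s,x\big)=\mu(t|s)\,2^{-|\mathbb{B}|}\,h\big(f(s,t,x)\big). \]
This table is rational and narrowband, and $0$ is an idle letter.

For a strategy and operators $O_{t,h}$, and for $a\in\mathbb{B}$, put
\[ D_t^a=\sum_{s,x:\,f(s,t,x)=a}\mu(s,t)A_s^x,\qquad \widehat O_t^a=\mathbb{E}_h\big[h(a)\,O_{t,h}\big], \]
where $h$ is uniform. Then $D_t^a\ge0$, $\sum_{t,a}D_t^a\le I$, and
\begin{equation}\label{eq:fourier}
\sum_{t,h}H_{t,h}\otimes O_{t,h}=\sum_{t,a}D_t^a\otimes\widehat O_t^a.
\end{equation}
If the second player uses POVMs $\{B_t^a\}_a$, the game is won with probability $\sum_{t,a}\langle\psi|D_t^a\otimes B_t^a|\psi\rangle$.

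Suppose that the machine halts. Take measurements that win with probability 1, and set $O_{t,h}=\sum_ah(a)B_t^a$. These operators have norm at most 1. The functions $h\mapsto h(a)$ are orthonormal, so $\widehat O_t^a=B_t^a$. By \eqref{eq:fourier}, $\beta_d=1$ in the dimension of these measurements.

Suppose that the machine does not halt, and take any strategy, state and $O_{t,h}$. By orthonormality,
\[ 0\le\mathbb{E}_h\Big(O_{t,h}-\sum_ah(a)\widehat O_t^a\Big)^2=\mathbb{E}_hO_{t,h}^2-\sum_a(\widehat O_t^a)^2. \]
So $\sum_a(\widehat O_t^a)^2\le I$, and there is a POVM with $B_t^a\ge(\widehat O_t^a)^2$. The Cauchy--Schwarz inequality gives
\begin{multline*}
\sum_{t,a}\langle\psi|D_t^a\otimes\widehat O_t^a|\psi\rangle\\
\le\Big(\sum_{t,a}\langle\psi|D_t^a\otimes I|\psi\rangle\Big)^{1/2}\Big(\sum_{t,a}\langle\psi|D_t^a\otimes(\widehat O_t^a)^2|\psi\rangle\Big)^{1/2}.
\end{multline*}
The first sum on the right is at most 1. The second is at most a winning probability, and hence at most $\delta^2$. Therefore $\beta_d\le\delta$ for every $d$.
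\end{proof}

\section{Extensions}\label{sec:ext}

We first identify links for which the criterion is easy. We then turn to transmission rates, to key distribution, and to links that carry quantum states.

\subsection{When quantum messages and interaction do not help}

\begin{proposition}
Suppose that Alice's link has a single state, or that the convex hull of the distributions $Q(\cdot|z)$ is a simplex. Then mimicry in dimension 1 implies complete mimicry.
\end{proposition}

\begin{proof}
In the first case, $W(\cdot|x)=\sum_zP(z|x)Q(\cdot|z)$ for some channel $P$, and we take $E_z=\sum_xP(z|x)A^x$.

In the second case, choose one letter $z$ for each vertex, and write the barycentric coordinates of a distribution $P$ in the simplex as $\sum_y\theta_{z,y}P(y)$. Put $E_z=\sum_y\theta_{z,y}N_y$ for these letters, and $E_z=0$ for the others. For each unit vector $v$, the distribution $\langle v|N_y|v\rangle$ is induced by a strategy in dimension 1. It therefore lies in the simplex, with coordinates $\langle v|E_z|v\rangle$. Since $v$ is arbitrary, $\{E_z\}$ is a POVM that satisfies \eqref{eq:mimic}.
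\end{proof}

For such links, the linear simulatability condition decides feasibility even for interactive quantum protocols. They include the binary symmetric channels of \cite{ostrev}, where a uniformly random input bit serves as the idle letter.

\subsection{Transmission rates}

Rates become meaningful if the insecure channel runs only from Bob to Alice, so that everything Alice says must cross her noisy link. Let $C_0$ be the supremum of the rates, in bits per slot, at which she can then transmit with vanishing maximal error when there is no attack.

\begin{corollary}
In this setting, the supremum of the rates at which $\mathcal{A}^\ell$ can be constructed with vanishing error is $0$ if $Q$ completely mimics $W$, and is $C_0>0$ otherwise. For rational links it is undecidable whether this supremum is positive.
\end{corollary}

\begin{proof}
Use part 1 of Theorem \ref{thm:criterion}, and Proposition \ref{prop:compiler} with Bob as the dealer. If $C_0=0$, then all functions $\mathbb{S}\to\mathbb{X}$ give the same output distribution. Changing the all-idle function at one state shows that $W(\cdot|s,x)=Q(\cdot|0)$ whenever $\nu(s)>0$. Then $E_0=I$ solves \eqref{eq:mimic}, so $Q$ completely mimics $W$. The last claim follows from Corollary \ref{cor:re}.
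\end{proof}

\subsection{Key distribution without a pre-shared key}

Return to the two-way insecure channel, and suppose that a second copy of the links leads from Bob and Eve to Alice, in alternate slots. The ideal key resource gives Alice and Bob the same uniformly random $\ell$-bit string. Eve learns nothing about it, but may replace either party's output by $\bot$.

\begin{corollary}
If $Q$ does not completely mimic $W$, then keys of every length can be constructed within every $\epsilon>0$. Otherwise not even one key bit can be constructed within any $\epsilon<1/4$. For rational links it is undecidable which case holds.
\end{corollary}

\begin{proof}
In the first case, take a composably secure quantum key distribution protocol \cite{bb84,pr}. Construct each of its finitely many authenticated messages in separate slots by Theorem \ref{thm:criterion}, and let a party abort on receiving $\bot$. The errors add under composition.

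In the second case, Eve runs the attack of Proposition \ref{prop:attack}. She sees Bob's states and letters on the reverse link, so she can sample its outputs herself and include all of these in the transcript. Her key then equals Bob's with probability at least $1-\epsilon$. In the ideal system this probability is at most $1/2$. Hence $1/2-\epsilon\le\epsilon$.
\end{proof}

With a one-time pad, the first case also gives messages that are both secret and authentic.

\subsection{Quantum links}

Let Alice's link be a family of quantum channels $\Lambda_s$, and Eve's link a quantum channel $\Omega$ with the same output space. Assume that there are idle inputs $\xi,\zeta$ with $\Lambda_s(\xi)=\Omega(\zeta)$ for all $s$. In each slot Eve first chooses which link is used, and then receives its environment.

\begin{proposition}
Such links fail to admit authentication if and only if, for all channels $\Phi_s$ from a common space into Alice's input space, there is a channel $\Psi$ with
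\[ \Omega\circ\Psi=\sum_s\nu(s)\,\Lambda_s\circ\Phi_s. \]
For a single state, this says that $\Lambda=\Omega\circ\Psi$ for some channel $\Psi$, which is a semidefinite feasibility problem.
\end{proposition}

\begin{proof}
Suppose that the condition holds. In a slot, the purified Alice and her link apply an isometric dilation of a channel of the form on the right. Eve applies a dilation of $\Psi$ and uses her own link. She then holds the whole environment of another dilation of the same channel, and converts it locally into that of the first. So she impersonates Alice perfectly.

Suppose that the condition fails for some $\Phi_s$ on $\mathbb{C}^d$. Apply the right-hand side to half of $\phi_d$. The resulting state lies outside the closed cone $\{(\Omega\otimes\mathrm{id})(\rho):\rho\ge0\}$. Indeed, a preimage $\rho$ would have a maximally mixed second marginal, and would be the Choi state of a suitable $\Psi$. Separation gives a two-outcome measurement that scores with probability above $1/2$ on this state, and at most $1/2$ on every state in the cone. The cone also contains every state that Bob can hold when Eve passes an idle input. The proof of Proposition \ref{prop:compiler} now applies with this test.
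\end{proof}

\section{Conclusion and future work}\label{sec:conclusion}

We have found exactly when a pair of noisy links, assisted by an insecure quantum channel, yields an authenticated channel in our model. Alice has an advantage precisely when she can perform, through her link, a measurement that Eve cannot perform through hers. When Alice has causal state information, this measurement may need a space of uncomputably large dimension, and no algorithm can tell whether it exists.

The undecidability proof depends on the model in two ways. The attack uses the environment of Eve's link, and it uses the fact that Alice cannot tell Bob the current state before she transmits. If Eve is denied the environment, or if Alice can announce the state, our protocol remains secure, but we do not claim undecidability.

Three questions remain open here. Is there a single rational table whose critical noise level is an uncomputable number? Is feasibility decidable for quantum links without state when the insecure channel is only classical? Finally, can undecidability arise with no quantum systems at all, for instance against the non-causal adversary of \cite{bk}?

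\end{document}
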